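\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ov}{\overline}
\title{Exact tail asymptotics for light-tailed infinitely divisible\\ distributions under a sharp skewness condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract}~~Esscher's approximation to the far tail of a light-tailed infinitely divisible distribution on $[0,\infty)$, such as a compound Poisson distribution, is studied without smoothness or regular variation of the L\'evy measure. Let $\sigma$ and $\gamma$ be the standard deviation and the skewness of the exponentially tilted law. If $\sigma\to\infty$ and $\gamma=o((\log\log\sigma)^{-1/2})$, the approximation is asymptotically exact if and only if an explicit non-resonance condition holds. That condition is then automatic for L\'evy measures in the exponential class $\cL_\alpha$. The theorem is false with $O$ in place of $o$, even within $\cL_\alpha$. A second-order term is derived under crude growth bounds when the hazard rate is eventually bounded away from $0$ and $\infty$.
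\end{quote}

\section{Introduction}\label{sec1}

Let $X_1,X_2,\ldots$ be independent positive random variables with distribution $F$, and let $N$ be an independent Poisson variable with mean $\lambda$. The distribution of $X_1+\cdots+X_N$ is infinitely divisible with L\'evy measure $\nu=\lambda F$. More generally, let $H$ be any driftless infinitely divisible distribution on $[0,\infty)$ with L\'evy measure $\nu\neq0$, so that
\[
\kappa(\theta):=\log\int e^{\theta x}H(dx)=\int_0^\infty(e^{\theta x}-1)\,\nu(dx).
\]
Write $\ov H(t)=H(t,\infty)$ and $\ov\nu(t)=\nu(t,\infty)$. We assume throughout that the tail is light:
\[
\alpha:=\sup\{\theta:\kappa(\theta)<\infty\}\in(0,\infty].
\]

For finite $\alpha$, we write $\nu\in\cL_\alpha$ if $\ov\nu(t-u)/\ov\nu(t)\to e^{\alpha u}$ for all $u$, and likewise for distributions. The convolution equivalent class $\cS_\alpha$ consists of those $F\in\cL_\alpha$ with $\ov{F*F}(t)/\ov F(t)\to2\int e^{\alpha x}F(dx)<\infty$. If the large jumps have a law in $\cS_\alpha$, then $\ov H(t)\sim e^{\kappa(\alpha)}\ov\nu(t)$; see Embrechts and Goldie (1982) and Watanabe (2008). This theory requires $\kappa(\alpha)<\infty$. The problem of finding precise convolution asymptotics outside $\cS_\alpha$ is posed in Cui et al.\ (2017).

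Following Cline (1986), Peng and Liao (2015) considered the two classes
\begin{equation}\label{classA}
\ov F(t)=e^{-\alpha t+\chi(t)},\qquad \chi\in RV_\rho,\quad 0<\rho<1,
\end{equation}
and
\begin{equation}\label{classB}
\ov F(t)=b(t)e^{-\alpha t},\qquad b\in RV_\beta,
\end{equation}
where $RV_\rho$ denotes regular variation with index $\rho$. They expanded the tail of a sum of two variables, assuming second-order regular variation and, in \eqref{classA}, eventual concavity of $\chi$. Their motivation included random sums and ruin probabilities. This raises the question of how much regularity those problems need.

The candidate formula goes back to Esscher (1932). Put
\[
\sigma^2(\theta)=\kappa''(\theta),\qquad \gamma(\theta)=\kappa'''(\theta)/\sigma^3(\theta),
\]
let $\theta_t$ solve $\kappa'(\theta_t)=t$, and set
\begin{equation}\label{esscher}
\cE(t)=\frac{\exp\{\kappa(\theta_t)-t\theta_t\}}{\sqrt{2\pi}\,\theta_t\,\sigma(\theta_t)}.
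\end{equation}
If $\gamma(\theta)\to0$ as $\theta\uparrow\alpha$, the tilted laws obey the central limit theorem, which suggests that $\ov H(t)\sim\cE(t)$; see Asmussen and Albrecher (2010, Chapter XVI). A proof needs a local limit theorem at the scale $1/\theta$, far below $\sigma$, and this is where regularity has been used. Embrechts et al.\ (1985) and Jensen (1988, 1995) treat gamma-like claims and claim densities of log-concave type. Feigin and Yashchin (1983) assume an integrable bound on the tilted characteristic functions. For related results under further assumptions on the L\'evy measure, see Albin and Sund\'en (2009), Knopova and Kulik (2011), Asmussen et al.\ (2017), and Baraniewicz and Kaleta (2022). On the integers, Hayman (1956) assumes that the characteristic function is uniformly $o(1/\sigma)$ away from the origin, and Freiman and Granovsky (2005) assume pointwise upper and lower bounds on the masses of $\nu$.

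We show that regularity can be replaced by a very slow rate in the skewness condition:
\begin{equation}\label{S}
\sigma(\theta)\to\infty\quad\text{and}\quad \gamma^2(\theta)\log\log\sigma(\theta)\to0\qquad\text{as }\theta\uparrow\alpha .
\end{equation}
Under \eqref{S} we give a necessary and sufficient condition for $\ov H\sim\cE$, and every $\nu\in\cL_\alpha$ satisfies it. The measure $\nu$ may be singular, oscillating or lacunary. The iterated logarithm is the true threshold: the approximation can fail by an unbounded factor when $\nu\in\cL_\alpha$ and $\gamma^2\log\log\sigma$ is bounded.

The main step is Lemma \ref{main}. It factorizes the tilted law into independent pieces, one for each doubling of $\sigma$, and bounds the integral of the characteristic function by induction over these scales. The use of the triangle inequality \eqref{tri} to control the set where a characteristic function is large is in the spirit of Hal\'asz (1977). That a central limit theorem and aperiodicity together need not give a local theorem is known for independent lattice variables from Gamkrelidze (1964).

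Section \ref{sec2} collects the facts needed about exponential tilting. Section \ref{sec3} states the results with examples, and Section \ref{sec4} proves them.

\section{Preliminaries}\label{sec2}

For $0<\theta<\alpha$, let $S_\theta$ have the distribution $e^{\theta x-\kappa(\theta)}H(dx)$. It is infinitely divisible, with L\'evy measure $\nu_\theta(dx)=e^{\theta x}\nu(dx)$ and cumulants $\kappa_j=\int x^j\nu_\theta(dx)$. In particular, $\sigma$ is continuous and strictly increasing. Its characteristic function $\phi_\theta$ satisfies
\[
|\phi_\theta(\xi)|=e^{-\Psi_\theta(\xi)},\qquad \Psi_\theta(\xi)=\int_0^\infty(1-\cos\xi x)\,e^{\theta x}\nu(dx).
\]
The function $\Psi_\theta(\xi)$ is even and continuous in $\xi$, and nondecreasing in $\theta$. We often omit the argument $\theta$. Limits in $\theta$ are taken as $\theta\uparrow\alpha$, and $c,C$ denote positive constants not depending on $\theta$. If $\alpha<\infty$, we put $\delta=\alpha-\theta$.

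\begin{definition}\label{def}
The measure $\nu$ is \emph{non-resonant} if, for every $u>0$,
\[
\int_0^\infty(1-\cos ux)\,e^{\alpha x}\nu(dx)=\infty\quad\text{when }\alpha<\infty,
\qquad
\lim_{\theta\to\infty}\Psi_\theta(u\theta)=\infty\quad\text{when }\alpha=\infty .
\]
\end{definition}

Let $\psi(\xi)=\int(1-\cos\xi x)\,\tau(dx)$, where $\tau$ is a measure on $(0,\infty)$ with finite second and third moments. The identity $1-\cos y=|1-e^{iy}|^2/2$ and Taylor's formula give
\begin{gather}
\psi(\xi\pm\xi')\le2\psi(\xi)+2\psi(\xi'),\label{tri}\\
\frac{\xi^2}{2}\int x^2\tau(dx)-\frac{|\xi|^3}{6}\int x^3\tau(dx)\le\psi(\xi)\le\frac{\xi^2}{2}\int x^2\tau(dx).\label{taylor}
\end{gather}
In particular,
\begin{equation}\label{quad}
\Psi_\theta(\xi)\ge\sigma^2\xi^2/3\qquad\text{whenever }\gamma\sigma|\xi|\le1 .
\end{equation}

Let $Z$ be standard exponential and independent of $S_\theta$. Then $S_\theta-Z/\theta$ has the density and characteristic function
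\begin{equation}\label{f}
f_\theta(x)=\theta e^{\theta x-\kappa(\theta)}\ov H(x)\quad(x\in\mathbb R),\qquad \frac{\theta}{\theta+i\xi}\,\phi_\theta(\xi).
\end{equation}

\begin{lemma}\label{basic}
Suppose that $\sigma\to\infty$ and $\gamma\to0$. Then $\theta_t$ is defined for large $t$, $\theta_t\uparrow\alpha$, and
\begin{equation}\label{der}
\frac{d}{d\theta}\frac1\sigma=-\frac\gamma2,\qquad \frac{d\theta_t}{dt}=\frac1{\sigma^2(\theta_t)},\qquad \frac{d\sigma(\theta_t)}{dt}=\frac{\gamma(\theta_t)}2 .
\end{equation}
Thus $\sigma(\theta_t)=o(t)$. If $\alpha<\infty$, then $\kappa(\alpha)=\infty$.
\end{lemma}

\noindent{\bf Proof.} We have $\sigma'=\gamma\sigma^2/2\le\kappa''$ near $\alpha$. Hence $\kappa'\to\infty$, and \eqref{der} follows by differentiation. If $\alpha<\infty$, then $1/\sigma(\theta)=\frac12\int_\theta^\alpha\gamma=o(\delta)$. So $\kappa''\ge\delta^{-2}$ near $\alpha$, and two integrations give $\kappa\to\infty$. \qed

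\medskip
The next lemma is familiar from proofs of the Wiener--Ikehara theorem. We write $\widehat g(v)=\int e^{-ivy}g(y)\,dy$.

\begin{lemma}\label{band}
\emph{(Graham and Vaaler, 1981; Montgomery and Vaughan, 2007, Section 8.3)}
Let $g(y)=e^{-y}1_{\{y>0\}}$ and $\varepsilon>0$. There are continuous integrable functions $g_-\le g\le g_+$ such that $\widehat g_\pm$ have compact support and $\int(g_+-g_-)<\varepsilon$.
\end{lemma}

\section{Main results}\label{sec3}

The first theorem determines when Esscher's approximation is exact under \eqref{S}.

\begin{theorem}\label{th1}
Let $\alpha\in(0,\infty]$ and assume \eqref{S}. The following statements are equivalent:
\begin{itemize}
\item[(i)] $\ov H(t)\sim\cE(t)$ as $t\to\infty$;
\item[(ii)] $\ov H(t+u/\theta_t)/\ov H(t)\to e^{-u}$ as $t\to\infty$, for every $u>0$;
\item[(iii)] $\nu$ is non-resonant.
\end{itemize}
They all hold if $\alpha<\infty$ and $\nu\in\cL_\alpha$, or if $\alpha=\infty$ and $\nu$ has a nonzero absolutely continuous part.
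\end{theorem}

\begin{remark}
For $\alpha<\infty$, statement (ii) says that $H\in\cL_\alpha$. By the lemma of Breiman (1965), adding an independent variable $Y$ with $\E e^{(\alpha+\varepsilon)Y}<\infty$ for some $\varepsilon>0$ then multiplies the tail asymptotically by $\E e^{\alpha Y}$. This takes care of a drift, a Gaussian component and negative jumps.
\end{remark}

The rate in \eqref{S} cannot be improved.

\begin{theorem}\label{th2}
For every $\alpha\in(0,\infty)$ there is a compound Poisson distribution $H$ with the following properties. The claim distribution has a continuously differentiable density and a hazard rate tending to $\alpha$, so it belongs to $\cL_\alpha$. The measure $\nu$ is non-resonant, $\sigma\to\infty$, and $\gamma^2\log\log\sigma=O(1)$. Nevertheless,
\[
\limsup_{t\to\infty}\ov H(t)/\cE(t)=\infty .
\]
\end{theorem}

Condition \eqref{S} follows from crude bounds on the growth of $\nu$. For $\alpha<\infty$, put
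\[
V(x)=\int_{(0,x]}y^2e^{\alpha y}\,\nu(dy).
\]

\begin{proposition}\label{prop}
Condition \eqref{S} holds in each of the following cases:
\begin{itemize}
\item[(a)] $\alpha<\infty$, $V(2x)=O(V(x))$ and $V(x)/(x^2\log\log x)\to\infty$;
\item[(b)] $\alpha<\infty$ and $x^q\le V(x)\le\exp(x^r)$ for large $x$, where $0<r<1$ and $q(1-r)>2$;
\item[(c)] $\nu$ has bounded support, or $-\log\ov\nu(x)/(x\log x)\to\infty$.
\end{itemize}
\end{proposition}

\begin{example}
Let $e^{\alpha x}\nu(dx)$ consist of unit masses at the positive integers together with the density $x^{-1}(\log x)^{-p}$ on $(2,\infty)$. Then $V(x)\sim x^3/3$, so (a) applies. Only the frequencies $u\in2\pi\mathbb N$ can violate Definition \ref{def}, and we find that $\ov H\sim\cE$ if and only if $p\le1$. Here $\nu\notin\cL_\alpha$. For $p=1$, the value $|\phi_\theta(2\pi)|$ has order $1/\log\sigma$, so a uniform bound $o(1/\sigma)$ away from the origin is not available.
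\end{example}

We record a consequence for finite-time ruin, and a lattice version of Theorem \ref{th1}. For comparisons between the supremum and the endpoint of a L\'evy process in $\cL_\alpha$, see Albin and Sund\'en (2009).

\begin{corollary}\label{ruin}
Let $\alpha<\infty$, assume \eqref{S}, and let $\nu$ be non-resonant. Let $(L_s)$ be the subordinator for which $L_1$ has distribution $H$. For fixed $T>0$ and premium rate $p\ge0$,
\[
\Prob\Big(\sup_{s\le T}(L_s-ps)>t\Big)\sim e^{-\alpha pT}\cE_T(t),\qquad t\to\infty,
\]
where $\cE_T$ is \eqref{esscher} computed for the L\'evy measure $T\nu$.
\end{corollary}

\begin{corollary}\label{lattice}
Let $\nu$ be carried by the positive integers. Assume \eqref{S}, and that $\Psi_\theta(\xi)\to\infty$ for each $\xi\in(0,\pi]$. Then $H(\{n\})\sim\theta_n\cE(n)$ as $n\to\infty$.
\end{corollary}

Corollary \ref{lattice} is Hayman's formula for the coefficients of the exponential of a power series with nonnegative coefficients. It requires no lower bound on individual coefficients.

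The last theorem gives the second-order term. It has the usual saddlepoint form, and needs no second-order regular variation.

\begin{theorem}\label{th3}
Assume condition (b) of Proposition \ref{prop}. Suppose that on some half-line $[x_0,\infty)$, $x_0>0$, the measure $\nu$ has a density whose ratio to $\ov\nu$ is bounded away from $0$ and $\infty$. Then, as $t\to\infty$,
\begin{equation}\label{second}
\ov H(t)=\cE(t)\left(1+\frac{\kappa_4}{8\sigma^4}-\frac{5\kappa_3^2}{24\sigma^6}+o\Big(\frac{\kappa_4}{\sigma^4}\Big)\right),
\end{equation}
where the cumulants are evaluated at $\theta_t$ and $\kappa_4/\sigma^4\to0$.
\end{theorem}

\begin{example}
Let $\nu=\lambda F$ with $F$ as in \eqref{classA}. Integration by parts gives $V(x)\le\lambda x^2(1+\alpha\int_0^xe^{\chi})$. The interval $(x/2,x]$ alone gives $V(x)\ge e^{\chi(x/2)}$ for large $x$. So (b) holds with any $r\in(\rho,1)$ and $q$ large. Hence $\ov H\sim\cE$ for every $F\in\cL_\alpha$ of the form \eqref{classA}, with no further condition on $\chi$. (Relation \eqref{classA} alone allows lattice laws.)

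Suppose also that the hazard rate is eventually bounded away from $0$ and $\infty$. Choose $x_\theta\to\infty$ with $\rho\chi(x_\theta)/x_\theta\sim\delta$. By uniform convergence and Potter's bounds, the density of $\nu_\theta$ at $x_\theta y\ge x_0$ is
\[
\exp\{\chi(x_\theta)(y^\rho-\rho y+o(1)(1+y))\}
\]
uniformly in $y$. The function $y^\rho-\rho y$ has its only maximum at $1$, so $\kappa_j\sim x_\theta^j\kappa$. Thus \eqref{second} becomes
\[
\ov H(t)=\cE(t)\left(1-\frac{1+o(1)}{12\,\kappa(\theta_t)}\right).
\]
\end{example}

\begin{example}
Let $\nu=\lambda F$ with $F$ as in \eqref{classB} and $\beta\ge-1$. Karamata's theorem gives $V(x)\sim\lambda\alpha x^3b(x)/(\beta+3)$. So $\ov H\sim\cE$ if $\beta>-1$, the case known from Embrechts et al.\ (1985), and also if $\beta=-1$ and $tb(t)/\log\log t\to\infty$. For $\beta>-1$ we have $\kappa_j\sim(\beta+1)\cdots(\beta+j)\delta^{-j}\kappa$. Under the hazard rate condition of Theorem \ref{th3}, this yields
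\[
\ov H(t)=\cE(t)\left(1-\frac{(\beta+3)(2\beta+3)+o(1)}{24(\beta+1)(\beta+2)\,\kappa(\theta_t)}\right).
\]
If $b$ is integrable, then $F\in\cS_\alpha$. The remaining cases with $\beta=-1$ are not treated here.
\end{example}

\section{Proofs}\label{sec4}

We begin with four lemmas. The first uses no non-resonance assumption.

\begin{lemma}\label{main}
Assume \eqref{S}. There is a constant $C$ such that, for all $\theta$ near $\alpha$ and every interval $I$ of length one,
\[
\int_Ie^{-\Psi_\theta(\xi)/2}\,d\xi\le\frac{C}{\sigma(\theta)} .
\]
\end{lemma}

\noindent{\bf Proof.} For large integers $j$, define $\eta_j$ by $\sigma(\eta_j)=2^j$, and put
\[
\Delta_j=\Psi_{\eta_j}-\Psi_{\eta_{j-1}},\qquad w_j=36\cdot2^{-j}\sqrt{\log j}.
\]
Then $w_{j+1}\ge w_j/2$. By \eqref{S}, there is $j_0$ such that $\gamma(\eta_j)2^jw_j\le1$ for $j\ge j_0$.

The measure $\nu_{\eta_j}-\nu_{\eta_{j-1}}$ is nonnegative. Its second moment is $\frac34\,4^j$, and its third moment is at most $\gamma(\eta_j)8^j$. Hence $\Delta_j$ is nonnegative and satisfies \eqref{tri}. By \eqref{taylor}, for $j\ge j_0$,
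\[
\Delta_j(\xi)\ge\Big(\frac38-\frac16\Big)4^j\xi^2\ge\frac{4^j\xi^2}{5},\qquad|\xi|\le w_j .
\]
Let $I$ be any closed interval of length $w_j$, and let $\xi_0$ minimize $\Delta_j$ on $I$. For $\xi\in I$, inequality \eqref{tri} gives $\Delta_j(\xi-\xi_0)\le4\Delta_j(\xi)$. Therefore
\begin{equation}\label{peak}
e^{-\Delta_j(\xi)/2}\le\exp\{-4^j(\xi-\xi_0)^2/40\},\qquad\xi\in I .
\end{equation}

Fix $J\ge j_0$. For $j_0\le j\le J$, define
\[
G_j=\exp\Big(-\frac12\sum_{i=j}^J\Delta_i\Big),\qquad M_j=\sup_{|I|=w_j}\int_IG_j(\xi)\,d\xi,
\]
where the supremum is over all intervals of length $w_j$. By \eqref{peak}, $M_J\le\sqrt{40\pi}\,2^{-J}$.

Now let $j<J$, take $I$ and $\xi_0$ as above, and let $I_0$ be the interval of length $w_{j+1}$ centred at $\xi_0$. On $I\setminus I_0$ we have $|\xi-\xi_0|\ge w_j/4$. Since $36^2/640>2$, \eqref{peak} gives $e^{-\Delta_j/2}\le j^{-2}$ there. Two intervals of length $w_{j+1}$ cover $I$, so
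\[
\int_IG_j\le\int_{I_0}G_{j+1}+j^{-2}\int_IG_{j+1}\le(1+2j^{-2})M_{j+1}.
\]
The product $\prod_j(1+2j^{-2})$ converges. Thus $M_{j_0}\le C2^{-J}$, with $C$ independent of $J$.

If $\eta_J\le\theta<\eta_{J+1}$, then $e^{-\Psi_\theta/2}\le G_{j_0}$ and $\sigma(\theta)<2^{J+1}$. Covering a unit interval by $\lceil1/w_{j_0}\rceil$ intervals of length $w_{j_0}$ finishes the proof. \qed

\begin{lemma}\label{bounded}
Assume \eqref{S}. Let $B>0$, and suppose that $\Psi_\theta(\xi)\to\infty$ for each $\xi\in(0,B]$. Then
\[
\lim_{K\to\infty}\limsup_{\theta\uparrow\alpha}\ \sigma\int_{K/\sigma}^Be^{-\Psi_\theta(\xi)}\,d\xi=0 .
\]
\end{lemma}

\noindent{\bf Proof.} Fix $K$. Choose $\eta_*<\alpha$ such that $\gamma\le1/K$ on $[\eta_*,\alpha)$ and $\varepsilon:=K/\sigma(\eta_*)<B$. If $K/\sigma(\theta)\le\xi\le\varepsilon$, there is $\eta\in[\eta_*,\theta]$ with $\sigma(\eta)\xi=K$. By \eqref{quad},
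\[
\Psi_\theta(\xi)\ge\Psi_\eta(\xi)\ge K^2/3 .
\]
On $[\varepsilon,B]$ the continuous functions $\Psi_\theta$ increase to $\infty$, and they do so uniformly by Dini's theorem. Hence $\Psi_\theta\ge K^2/3$ on all of $[K/\sigma,B]$ for $\theta$ near $\alpha$. By Lemma \ref{main}, the upper limit is at most $C(B+1)e^{-K^2/6}$. \qed

\begin{lemma}\label{minor}
Assume \eqref{S}, and let $\nu$ be non-resonant. Then, for every $A>0$,
\[
\lim_{K\to\infty}\limsup_{\theta\uparrow\alpha}\ \sigma\int_{K/\sigma}^{A\theta}e^{-\Psi_\theta(\xi)}\,d\xi=0 .
\]
\end{lemma}

\noindent{\bf Proof.} For $\alpha<\infty$, use monotone convergence and Lemma \ref{bounded} with $B=A\alpha$.

Let $\alpha=\infty$. If $\Psi_\theta(\xi)$ stayed bounded for some fixed $\xi>0$, then $\nu$ would be carried by $(2\pi/\xi)\mathbb Z$. We would have $\Psi_\theta(\theta)=0$ for $\theta\in\xi\mathbb N$, contrary to non-resonance. So Lemma \ref{bounded} deals with $[K/\sigma,1]$, and by Dini's theorem $\Psi_\theta\to\infty$ uniformly on each interval $[1,B]$. For $B\le\xi\le A\theta$ we have $\Psi_\theta(\xi)\ge\Psi_{\xi/A}(\xi)$, which by non-resonance is uniformly large when $B$ is large. Thus
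\begin{equation}\label{inf}
\inf_{1\le\xi\le A\theta}\Psi_\theta(\xi)\to\infty\qquad\text{for every }A>0 .
\end{equation}
From now on, take $\theta$ so large that $\Psi_{\theta/2}\ge10$ on $[1,\theta/2]$.

We next count the places where $\Psi_\theta$ is small. Let $m\ge3$ and $h=2\log m$. Suppose that $\xi_1<\cdots<\xi_n$, $n\ge2$, are at least $1$ apart, lie in an interval of length $\theta/h$, and satisfy $\Psi_\theta(\xi_i)\le m$. By \eqref{tri}, $\Psi_\theta\le4m$ at all their differences. Put
\[
D=\xi_n-\xi_1,\qquad v=\int_{(0,h/\theta]}x^2\nu_\theta(dx).
\]
Since $1-\cos y\ge y^2/3$ for $|y|\le1$, we get $vD^2\le12m$. Some consecutive difference $d$ satisfies $1\le d\le D/(n-1)\le\theta/2$. For $x>h/\theta$ we have $e^{\theta x/2}\le e^{\theta x}/m$. Splitting the integral at $h/\theta$ therefore gives
\[
10\le\Psi_{\theta/2}(d)\le\frac{vd^2}{2}+\frac{\Psi_\theta(d)}m\le\frac{6m}{(n-1)^2}+4 .
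\]
Hence $n\le1+\sqrt m$.

For integers $1\le k\le A\theta$, let $m_k$ be the minimum of $\Psi_\theta$ on $[k,k+1]$. Minimizers belonging to different $k$ of the same parity are at least $1$ apart. They lie in $[1,A\theta+1]$, which is covered by at most $Ah+1$ intervals of length $\theta/h$. So, for all $m\ge3$,
\[
\#\{k:m_k\le m\}\le2(2A\log m+1)(1+\sqrt m)\le Cm .
\]
By \eqref{inf}, $m_*=\min_km_k\to\infty$. Applying Lemma \ref{main} and grouping the indices $k$ by the integer $m=\lceil m_k\rceil$, we obtain
\[
\sigma\int_1^{A\theta}e^{-\Psi_\theta(\xi)}d\xi\le C\sum_ke^{-m_k/2}\le C\sum_{m\ge m_*}me^{-(m-1)/2}\to0 .
\]
This proves the lemma. \qed

\begin{lemma}\label{nonres}
The measure $\nu$ is non-resonant if $\alpha<\infty$, $\nu\in\cL_\alpha$ and $\kappa(\alpha)=\infty$. It is also non-resonant if $\alpha=\infty$ and it has a nonzero absolutely continuous part.
\end{lemma}

\noindent{\bf Proof.} In the first case, fix $u>0$ and put $P=2\pi/u$. We have $1-\cos ux\ge1$ on the middle half of $(kP,(k+1)P]$. As $\nu\in\cL_\alpha$, the proportion of the $\nu$-mass of this interval that lies in its middle half has a positive limit. The factor $e^{\alpha x}$ varies on the interval by at most $e^{\alpha P}$. So the integral in Definition \ref{def} is at least $c\int_{x_1}^\infty e^{\alpha x}\nu(dx)=\infty$ for some $x_1$.

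In the second case, choose $x_1>0$ such that the absolutely continuous part gives mass $c>0$ to $(x_1,\infty)$. By the Riemann--Lebesgue lemma, $\Psi_\theta(u\theta)\ge e^{\theta x_1}(c+o(1))\to\infty$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th1}.} Write $\theta=\theta_t$, and note that $\theta\sigma\to\infty$.

(iii)$\Rightarrow$(i). Let $\varphi_\theta$ be the characteristic function of $(S_\theta-t)/\sigma$. Its exponent differs from $-u^2/2$ by at most $\gamma|u|^3/6$, so $\varphi_\theta(u)\to e^{-u^2/2}$. Also $|\varphi_\theta(u)|=e^{-\Psi_\theta(u/\sigma)}$. With $g$ as in Lemma \ref{band},
\[
\ov H(t)/\cE(t)=\sqrt{2\pi}\,\theta\sigma\,\E g(\theta(S_\theta-t)).
\]
Let $\widehat g_\pm$ vanish outside $[-A,A]$. Fourier inversion gives
\[
\sqrt{2\pi}\,\theta\sigma\,\E g_\pm(\theta(S_\theta-t))=\frac1{\sqrt{2\pi}}\int_{|u|\le A\theta\sigma}\widehat g_\pm\Big(\frac u{\theta\sigma}\Big)\varphi_\theta(u)\,du .
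\]
The functions $\widehat g_\pm$ are bounded and continuous. Use dominated convergence on $|u|\le K$ and Lemma \ref{minor} on $|u|>K$, and then let $K\to\infty$. The right side tends to $\widehat g_\pm(0)=\int g_\pm$. Both limits are within $\varepsilon$ of $\int g=1$, which proves (i).

(i)$\Rightarrow$(ii). By \eqref{der},
\[
(\log\cE)'(t)=-\theta-\frac1{\theta\sigma^2}-\frac{\gamma}{2\sigma}\sim-\theta_t,\qquad \frac d{dt}\frac1{\theta_t}=-\frac1{\theta^2\sigma^2}\to0 .
\]
The second relation gives $\theta_s\sim\theta_t$ uniformly for $t\le s\le t+u/\theta_t$. Integrating the first over this interval gives $\cE(t+u/\theta_t)/\cE(t)\to e^{-u}$, and (ii) follows.

(ii)$\Rightarrow$(iii). By monotonicity, (ii) holds uniformly for bounded $u\ge0$. Fix $K>0$. By Lemma \ref{basic}, uniformly for $|x-t|\le K\sigma$ we have $x\to\infty$, $\sigma(\theta_x)\sim\sigma$ and $\theta_x-\theta=O(1/\sigma)$. In particular $\theta_x\sim\theta$. Thus
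\[
\frac{f_\theta(x+h/\theta)}{f_\theta(x)}=e^h\,\frac{\ov H(x+h/\theta)}{\ov H(x)}\to1
\]
uniformly for these $x$ and bounded $h\ge0$. The second moment of $f_\theta$ about $t$ is $\sigma^2+2\theta^{-2}$, which is eventually at most $2\sigma^2$. Chebyshev's inequality gives
\[
\int|f_\theta(x)-f_\theta(x+h/\theta)|\,dx=2\int\big(f_\theta(x)-f_\theta(x+h/\theta)\big)^+dx\le o(1)+4K^{-2}.
\]
As $K$ is arbitrary, the left side tends to $0$ uniformly for bounded $h$. By \eqref{f}, for $\xi>0$,
\[
\frac{2\theta}{|\theta+i\xi|}\,e^{-\Psi_\theta(\xi)}=\Big|\int e^{i\xi x}\big(f_\theta(x)-f_\theta(x+\pi/\xi)\big)dx\Big| .
\]
So $\Psi_\theta(\xi)\to\infty$ uniformly for $\xi/\theta$ in compact subsets of $(0,\infty)$. This gives (iii) for both finite and infinite $\alpha$.

The last assertion follows from Lemmas \ref{basic} and \ref{nonres}. \qed

\medskip
\noindent{\bf Proof of Proposition \ref{prop}.} For $\alpha<\infty$ and $j\ge2$, we have $\kappa_j=\int y^{j-2}e^{-\delta y}\,dV(y)$. In particular, $\sigma^2\ge e^{-1}V(1/\delta)$.

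(a) Put $x=1/\delta$. Summing over dyadic intervals and using $V(2^kx)\le C^kV(x)$, we get $\sigma^2=O(V(x))$ and $\kappa_3=O(xV(x))$. Moreover, $V$ grows at most polynomially. Hence
\begin{equation}\label{doubling}
\gamma^2=O\big(x^2/V(x)\big),\qquad\log\log\sigma\le\log\log x+O(1),
\end{equation}
and \eqref{S} follows.

(b) Put $R=(4/\delta)^{1/(1-r)}$, so that $\delta y\ge4y^r$ for $y\ge R$. Summation over dyadic intervals, with $V(y)\le\exp(y^r)$, shows that $\int_{(R,\infty)}y^j\nu_\theta(dy)=O(1)$ for each $j\ge2$. Hence $\kappa_{j+1}\le R\kappa_j+O(1)\le2R\kappa_j$ near $\alpha$. Since $\sigma^2\ge e^{-1}\delta^{-q}$ and $q(1-r)>2$, there is $\varepsilon\in(0,1/2)$ such that, near $\alpha$,
\begin{equation}\label{poly}
2R\le\sigma^{1-\varepsilon},\qquad\kappa_{j+1}\le\sigma^{1-\varepsilon}\kappa_j\quad(j=2,3,4).
\end{equation}
In particular $\gamma\le\sigma^{-\varepsilon}$.

(c) Here $\alpha=\infty$. Choose $x_1>0$ with $\ov\nu(x_1)>0$. Then $\sigma^2\ge ce^{\theta x_1}$, so $R:=e^{\theta x_1/4}=O(\sigma^{1/2})$. For large $\theta$ and all $x\ge R$,
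\[
\ov\nu(x)\le\exp\{-(12/x_1)\,x\log x\}\le e^{-3\theta x}.
\]
Summation over dyadic intervals gives $\kappa_3\le R\sigma^2+O(1)$. Hence $\gamma=O(\sigma^{-1/2})$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th2}.} For $j\ge2$, put
\[
\lambda_j=\frac{\log j}{30},\qquad p_j(x)=\frac1{\pi j\cosh((x-2^j)/j)} .
\]
The function $p_j$ is a probability density on $\mathbb R$ with mean $2^j$ and variance $\pi^2j^2/4$. It satisfies $p_j(x)\le j^{-1}e^{-|x-2^j|/j}$ and $|p_j'|\le p_j/j$. Define
\[
\Lambda(x)=\sum_{j\ge2}\lambda_jp_j(x),\qquad\nu(dx)=e^{-\alpha x}\Lambda(x)\,dx,\quad x>0 .
\]

\emph{Properties of $\nu$.} For each $x$, all but at most two indices $j$ satisfy $|x-2^j|\ge2^{j-1}$. Hence $\Lambda$ is bounded and continuously differentiable, and $\nu$ is finite. Since $\int_0^\infty\Lambda=\infty$, the abscissa of convergence is $\alpha$ and $\kappa(\alpha)=\infty$.

For fixed $j$ we have $p_j(x)/p_{j+1}(x)\to0$ as $x\to\infty$. Together with $|p_j'|\le p_j/j$, this gives $\Lambda'/\Lambda\to0$. By l'H\^opital's rule, the hazard rate tends to $\alpha$. By Lemma \ref{nonres}, $\nu$ is non-resonant.

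A term with $2^j\le2x$ contributes $O(\lambda_j4^j)$ to $V(x)$, and the other terms together contribute $O(1)$. The term with $x/4<2^j\le x/2$ contributes at least $c\lambda_j4^j$. So $V(x)$ has the exact order $x^2\log\log x$. Estimate \eqref{doubling} used only the doubling property, and it gives $\gamma^2\log\log\sigma=O(1)$. Also $\delta\sigma\to\infty$.

\emph{Many high peaks of $|\phi_\theta|$.} Let $J=\lfloor\log_2(1/\delta)\rfloor$, and put $\xi_k=2\pi2^{-k}$ for integers $J/2\le k\le J$. We bound the contribution of $\lambda_jp_j$ to $\Psi_\theta(\xi_k)$ in three ranges.
\begin{itemize}
\item For $j<k$, it is at most $\frac12\lambda_j\xi_k^2(4^j+\pi^2j^2/4)$.
\item For $k\le j\le2J$, we have $\cos\xi_kx=\cos\xi_k(x-2^j)$, so it is at most $\frac18\lambda_j\xi_k^2\pi^2j^2$.
\item For $j>2J$, it is at most $2\lambda_j\big(e^{-\delta2^{j-1}}+e^{-2^{j-1}/j}\big)$, and these bounds sum to $o(1)$.
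\end{itemize}
Since $\pi^2<10$, we obtain for large $J$, uniformly in $k$,
\[
\Psi_\theta(\xi_k)\le\frac{2\pi^2}3\lambda_J+O(J^42^{-J})+o(1)\le\frac29\log J .
\]
By \eqref{tri} and \eqref{taylor}, $\Psi_\theta(\xi)\le\frac49\log J+1$ when $|\xi-\xi_k|\le1/\sigma$. There are at least $J/2$ such intervals. They are eventually disjoint and contained in $(0,1)$, because $1/\sigma=o(2^{-J})$. Plancherel's theorem and \eqref{f} now give
\begin{equation}\label{blow}
\sigma\sup_xf_\theta(x)\ge\sigma\int f_\theta^2=\frac\sigma{2\pi}\int\frac{\theta^2e^{-2\Psi_\theta(\xi)}}{\theta^2+\xi^2}\,d\xi\ge cJ^{1/9}\to\infty .
\end{equation}

\emph{Failure of the approximation.} Suppose that $\ov H\le C\cE$ on $[t_0,\infty)$. We may take $t_0=\kappa'(\eta_*)$, where $\eta_*>0$ and $\gamma\le2$ on $[\eta_*,\alpha)$. For $\theta,\eta\in[\eta_*,\alpha)$ and $x=\kappa'(\eta)$,
\[
\sigma(\theta)f_\theta(x)\le C\,\frac{\sigma(\theta)}{\sigma(\eta)}\,e^{-D},
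\]
where
\[
D=\kappa(\theta)-\kappa(\eta)-(\theta-\eta)\kappa'(\eta)=\int_\eta^\theta(\theta-s)\sigma^2(s)\,ds\ge0 .
\]
If $\eta\ge\theta$, this bound is at most $C$. If $\eta<\theta$, put $z=(\theta-\eta)\sigma(\theta)$. By \eqref{der}, $1/\sigma(s)\le1/\sigma(\theta)+\theta-s$ on $[\eta,\theta]$. Hence
\[
\frac{\sigma(\theta)}{\sigma(\eta)}\le1+z,\qquad D\ge\int_0^z\frac{y\,dy}{(1+y)^2}\ge\log(1+z)-1,
\]
and the bound is at most $Ce$. Finally, $f_\theta(x)\le f_\theta(t_0)/\ov H(t_0)$ for $x<t_0$. So $\sigma\sup_xf_\theta(x)$ is bounded, which contradicts \eqref{blow}. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{ruin}.} The hypotheses are unchanged when $\nu$ is replaced by $s\nu$, $s>0$. By Theorem \ref{th1}, the law of each $L_s$ is in $\cL_\alpha$, and $\Prob(L_T>t)\sim\cE_T(t)$. For $0<s<T$, monotonicity of the paths gives
\[
\Prob(L_T>t+pT)\le\Prob\Big(\sup_{u\le T}(L_u-pu)>t\Big)\le\Prob(L_s>t)+\Prob(L_T>t+ps).
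\]
By Fatou's lemma and Lemma \ref{basic},
\[
\liminf_{t\to\infty}\frac{\Prob(L_T>t)}{\Prob(L_s>t)}\ge\E e^{\alpha L_{T-s}}=\infty .
\]
Divide the first display by $\Prob(L_T>t)$, let $t\to\infty$, and then let $s\uparrow T$. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{lattice}.} With $\theta=\theta_n$, Fourier inversion on the integers gives
\[
\frac{H(\{n\})}{\theta_n\cE(n)}=\sqrt{2\pi}\,\sigma\,\Prob(S_\theta=n)=\frac1{\sqrt{2\pi}}\int_{-\pi\sigma}^{\pi\sigma}\varphi_\theta(u)\,du .
\]
This tends to $1$, by $\varphi_\theta(u)\to e^{-u^2/2}$ and Lemma \ref{bounded} with $B=\pi$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th3}.} Let $\theta=\theta_t$ and $\gamma_j=\kappa_j/\sigma^j$, and take $R,\varepsilon$ from \eqref{poly}. The Cauchy--Schwarz inequality and \eqref{poly} give
\begin{equation}\label{orders}
\gamma_3^2\le\gamma_4\le\sigma^{-2\varepsilon},\qquad\gamma_5\le\sigma^{-\varepsilon}\gamma_4 .
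\end{equation}
The contribution of any bounded interval to $\kappa_2$ stays bounded, while $\kappa_2\to\infty$. So $\kappa_4/\kappa_2\to\infty$, that is,
\begin{equation}\label{small}
\sigma^{-2}=o(\gamma_4).
\end{equation}

We first show that, for $\theta$ near $\alpha$,
\begin{equation}\label{far}
\Psi_\theta(\xi)\ge(\log\sigma)^2/3\qquad\text{for all }\xi\ge(\log\sigma)/\sigma .
\end{equation}
For $\xi\le\sigma^{\varepsilon-1}$, this follows from \eqref{quad}. For $\sigma^{\varepsilon-1}\le\xi\le\sigma^{-\varepsilon/2}$, choose $\eta\le\theta$ with $\sigma(\eta)^{\varepsilon-1}=\xi$. Then $\eta\to\alpha$ uniformly in $\xi$, and \eqref{quad} gives
\[
\Psi_\theta(\xi)\ge\Psi_\eta(\xi)\ge\sigma(\eta)^{2\varepsilon}/3\ge\xi^{-2\varepsilon}/3\ge\sigma^{\varepsilon^2}/3 .
\]
For $\xi\ge\sigma^{-\varepsilon/2}$ we use the hazard rate condition. It implies that the density of $\nu_\theta$ varies by a uniformly bounded factor on unit subintervals of $[x_0,\infty)$. The integral of $1-\cos\xi x$ over any unit interval is at least $c\min(1,\xi^2)$. Also $\sigma^2\le R^2\nu_\theta[x_0,\infty)+O(1)$, so $\nu_\theta[x_0,\infty)\ge\sigma^{2\varepsilon}$ by \eqref{poly}. Hence $\Psi_\theta(\xi)\ge c\min(1,\xi^2)\sigma^{2\varepsilon}\ge c\sigma^\varepsilon$. This proves \eqref{far}.

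By \eqref{f}, $\ov H(t)/\cE(t)=\sqrt{2\pi}\,\sigma f_\theta(t)$. Put $h=\sigma^{-3}$, and let $a_+$ and $a_-$ be the averages of $f_\theta$ over $[t,t+h]$ and $[t-h,t]$. Since $\ov H$ is nonincreasing,
\begin{equation}\label{squeeze}
e^{-\alpha h}a_+\le f_\theta(t)\le e^{\alpha h}a_- .
\end{equation}
With $k(v)=(1-e^{-iv})/(iv)$, Fourier inversion gives the absolutely convergent integral
\begin{equation}\label{inv}
\sqrt{2\pi}\,\sigma a_\pm=\frac1{\sqrt{2\pi}}\int\varphi_\theta(u)\,\frac{k(\pm hu/\sigma)}{1+iu/(\theta\sigma)}\,du .
\end{equation}
As $|k(v)|\le\min(1,2/|v|)$, the modulus of the fraction has integral $O(\sigma\log\sigma)$. By \eqref{far}, the range $|u|>\log\sigma$ therefore contributes $O(\sigma^{-2})$.

For $|u|\le\log\sigma$, the fraction equals $1-iu/(\theta\sigma)+O((1+u^2)\sigma^{-2})$. The exponent of $\varphi_\theta(u)$ is
\[
-\frac{u^2}2-\frac{i\gamma_3u^3}6+\frac{\gamma_4u^4}{24}+O(\gamma_5|u|^5).
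\]
By \eqref{orders}, uniformly in this range,
\[
\varphi_\theta(u)=e^{-u^2/2}\Big(1-\frac{i\gamma_3u^3}6+\frac{\gamma_4u^4}{24}-\frac{\gamma_3^2u^6}{72}+o(\gamma_4)(1+|u|^{15})\Big).
\]
Insert both expansions in \eqref{inv}. The odd terms integrate to zero. The remaining terms containing $1/\sigma$ are $o(\gamma_4)$, by \eqref{orders} and \eqref{small}. The fourth and sixth standard normal moments are $3$ and $15$, so
\[
\sqrt{2\pi}\,\sigma a_\pm=1+\frac{\gamma_4}8-\frac{5\gamma_3^2}{24}+o(\gamma_4).
\]
Since $h=o(\gamma_4)$, \eqref{squeeze} gives \eqref{second}. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Albin, J.M.P. and Sund\'en, M. (2009). On the asymptotic behaviour of L\'evy processes, Part I: Subexponential and exponential processes. \emph{Stochastic Process. Appl.} 119, 281--304.
\item Asmussen, S. and Albrecher, H. (2010). \emph{Ruin Probabilities}, 2nd ed. World Scientific.
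\item Asmussen, S., Hashorva, E., Laub, P.J. and Taimre, T. (2017). Tail asymptotics of light-tailed Weibull-like sums. arXiv:1712.04070.
\item Baraniewicz, M. and Kaleta, K. (2022). Exponential densities and compound Poisson measures. arXiv:2206.02258.
\item Breiman, L. (1965). On some limit theorems similar to the arc-sin law. \emph{Theory Probab. Appl.} 10, 323--331.
\item Cline, D.B.H. (1986). Convolution tails, product tails and domains of attraction. \emph{Probab. Theory Related Fields} 72, 529--557.
\item Cui, Z., Omey, E., Wang, W. and Wang, Y. (2017). Asymptotics of convolution with the semi-regular-variation tail and its application to risk. arXiv:1712.01459.
\item Embrechts, P. and Goldie, C.M. (1982). On convolution tails. \emph{Stochastic Process. Appl.} 13, 263--278.
\item Embrechts, P., Jensen, J.L., Maejima, M. and Teugels, J.L. (1985). Approximations for compound Poisson and P\'olya processes. \emph{Adv. Appl. Probab.} 17, 623--637.
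\item Esscher, F. (1932). On the probability function in the collective theory of risk. \emph{Skand. Aktuarietidskr.} 15, 175--195.
\item Feigin, P.D. and Yashchin, E. (1983). On a strong Tauberian result. \emph{Z. Wahrsch. Verw. Gebiete} 65, 35--48.
\item Freiman, G.A. and Granovsky, B.L. (2005). Clustering in coagulation-fragmentation processes, random combinatorial structures and additive number systems: asymptotic formulae and limiting laws. \emph{Trans. Amer. Math. Soc.} 357, 2483--2507.
\item Gamkrelidze, N.G. (1964). On a local limit theorem for lattice random variables. \emph{Theory Probab. Appl.} 9, 662--664.
\item Graham, S.W. and Vaaler, J.D. (1981). A class of extremal functions for the Fourier transform. \emph{Trans. Amer. Math. Soc.} 265, 283--302.
\item Hal\'asz, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.} 8, 197--211.
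\item Hayman, W.K. (1956). A generalisation of Stirling's formula. \emph{J. Reine Angew. Math.} 196, 67--95.
\item Jensen, J.L. (1988). Uniform saddlepoint approximations. \emph{Adv. Appl. Probab.} 20, 622--634.
\item Jensen, J.L. (1995). \emph{Saddlepoint Approximations}. Oxford University Press.
\item Knopova, V. and Kulik, A. (2011). Exact asymptotic for distribution densities of L\'evy functionals. \emph{Electron. J. Probab.} 16, 1394--1433.
\item Montgomery, H.L. and Vaughan, R.C. (2007). \emph{Multiplicative Number Theory I: Classical Theory}. Cambridge University Press.
\item Peng, Z. and Liao, X. (2015). Second-order asymptotics for convolution of distributions with light tails. arXiv preprint, May 2015.
\item Watanabe, T. (2008). Convolution equivalence and distributions of random sums. \emph{Probab. Theory Related Fields} 142, 367--397.
\end{list}

\end{document}
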